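\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conjecture}[theorem]{Conjecture}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\OPT}{OPT}
\newcommand{\head}[1]{\vspace{2mm}\noindent{\bf #1\ \ }}

\title{Fully dynamic influence maximization:\\ a quadratic trade-off between approximation and time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much update time a weaker approximation can save in {\em fully dynamic influence maximization}, where one maintains $k$ seeds in a network of $n$ nodes and at most $m$ edges under insertions and deletions. Peng (2021) proved that under SETH, even a loss of $2^{(\log n)^{1-o(1)}}$ in influence leaves the update time at $n^{1-o(1)}$. For the static problem with fixed $k$, a loss of $\alpha$ is known to save a factor of about $\alpha$ in time, and no more. We show that the dynamic problem allows a saving of $\alpha^2$. Under the Independent Cascade (IC) and Linear Threshold models, and against an oblivious adversary, our algorithm keeps a seed set that is $\Omega(1/\alpha)$-approximate with probability $0.99$ at each step, in expected amortized time
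\[
\widetilde O\Big(1+\min\Big\{\frac{m+n}{k\alpha^2},\ \frac{n^2}{k^2\alpha^3}\Big\}\Big).
\]
Polylogarithmic time therefore suffices for a loss of $O(\sqrt n)$ on sparse networks and $O(n^{2/3})$ on all networks. For the IC model with $k=n^{o(1)}$, we prove that the exponents of this trade-off are conditionally optimal: on sparse networks under the $\ell$-Cycle Hypothesis, and at every density for combinatorial algorithms under the Combinatorial $4$-Clique Hypothesis.
\end{abstract}

\section{Introduction}

Influence maximization asks for $k$ nodes of a social network from which a random diffusion reaches as many nodes as possible in expectation \cite{kkt}. In dynamic influence maximization (DIM) the network changes one link at a time, and a good seed set must be available after each change.

Peng \cite{peng} showed that the cost of DIM depends sharply on whether links may disappear. If the network only grows, a $(1-1/e-\eps)$-approximation can be kept in amortized time $k\cdot\mathrm{poly}(\log n,\eps^{-1})$. If it is fully dynamic, then under the Independent Cascade model and the Strong Exponential Time Hypothesis (SETH), even a $2^{-(\log n)^{1-o(1)}}$-approximation needs time $n^{1-o(1)}$ per update.

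That lower bound concerns losses smaller than every power of $n$. It does not say what a loss of $n^{0.1}$ or $\sqrt n$ would buy. For the static problem this is understood. Borgs et al.\ \cite{borgs} find an $\Omega(1/\alpha)$-approximation with constant probability in time $\widetilde O(k(m+n)/\alpha)$, and show that this is optimal up to logarithmic factors for fixed $k$. Running their algorithm after each update is, to our knowledge, the best previous bound for fully dynamic networks with a polynomial loss and a small budget. It reaches polylogarithmic time only when $\alpha$ is about $n$, where any node is an acceptable answer. We therefore ask: {\em at what rate can approximation be exchanged for update time, and what can be guaranteed in polylogarithmic time once deletions are allowed?}

\head{Our contribution} We show that the rate is at least quadratic. For every $\alpha\ge1$ and every budget $k$, we maintain an $\Omega(1/\alpha)$-approximation in expected amortized time
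\[
\widetilde O\Big(1+\min\Big\{\frac{m+n}{k\alpha^2},\ \frac{n^2}{k^2\alpha^3}\Big\}\Big)
\]
under both the Independent Cascade (IC) and the Linear Threshold (LT) model (Theorem~\ref{thm:upper}). The update sequence is fixed in advance. The guarantee holds with probability $0.99$ at each step, and with high probability once $k\ge\log n$. The update time is polylogarithmic for $\alpha=\min\{\sqrt{(m+n)/k},(n/k)^{2/3}\}$. As a special case, in a sparse directed graph under insertions and deletions, one can keep in polylogarithmic time a node whose reachable set is within a factor $O(\sqrt n)$ of the largest.

We then prove matching lower bounds for the IC model when $k=n^{o(1)}$. Under the $\ell$-Cycle Hypothesis, the bound $n/\alpha^2$ for sparse networks cannot be improved by a polynomial factor (Theorem~\ref{thm:sparse}). So $n^{1/2\pm o(1)}$ is the loss at which polylogarithmic update time becomes possible there. Under the Combinatorial $4$-Clique Hypothesis, no combinatorial algorithm improves polynomially on $\min\{m/\alpha^2,n^2/\alpha^3\}$ at any density $m\ge n$ (Theorem~\ref{thm:dense}).

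The algorithm keeps a few random reverse searches and never repairs them. Its main observation is that an oblivious update is unlikely to hit a random search unless it occurs at an influential node. When many searches have been damaged, the places where they were damaged are therefore good seeds. The lower bounds put copies of a reachability instance in series, which creates a polynomial gap without a PCP.

\head{Related work} The IC and LT models and their live-edge descriptions are from Kempe et al.\ \cite{kkt}, and reverse reachable sets are from Borgs et al.\ \cite{borgs}. Seddighin \cite{seddighin} and Zhang \cite{zhang} recently obtained static $(1-1/e-\eps)$-approximations in near-linear time for every $k$. Dynamic indices such as that of Ohsaka et al.\ \cite{ohsaka} repair their samples after each change and have no sublinear bound on the update time. Dynamic submodular maximization \cite{lattanzi,monemizadeh,chenpeng} varies the ground set of a fixed function, whereas in DIM the function itself changes.

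Several of our ingredients have precedents. Borgs et al.\ \cite{borgs} already select a random explored node when their search budget runs out. Guo et al.\ \cite{guo} stop a reverse search when it meets a chosen set, and Zhang \cite{zhang} draws that set by cost-weighted sampling. Durfee et al.\ \cite{durfee} truncate stored random walks at updated vertices in order to maintain Schur complements. What we add is the use of the truncation points as seeds, with an analysis in which a single loss of $\alpha$ pays both for shorter searches and for less frequent rebuilding. Encoding cycles and cliques as reachability queries is standard \cite{av,ancona,pvw,jinxu}, and our elimination argument is in the spirit of Selman's treatment of P-selective sets \cite{selman}.

\section{Preliminary}

\head{Diffusion models} A network is a directed graph on $V=[n]$ without loops or parallel edges. Each node $v$ independently selects a random set of {\em live} incoming edges. In the IC model, each edge $(u,v)$ is live independently with probability $p_{u,v}$. In the LT model, at most one edge into $v$ is live, and it is $(u,v)$ with probability $w_{u,v}$, where $\sum_u w_{u,v}\le1$.

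\head{Influence maximization} The influence $\sigma(S)$ of $S\subseteq V$ is the expected number of nodes reachable from $S$ along live edges, including $S$ itself. We write $\sigma(u\mid S)=\sigma(S\cup\{u\})-\sigma(S)$ and $\OPT=\max_{|S|\le k}\sigma(S)$, where $1\le k\le n$. A set $S$ is $(1/\alpha)$-approximate if $|S|\le k$ and $\sigma(S)\ge\OPT/\alpha$.

\begin{definition}[Reverse reachable set \cite{borgs}]
Draw the live edges and a uniformly random root in $V$. The reverse reachable (RR) set $R$ consists of the nodes that have a live path to the root.
\end{definition}

For every set $S$ and node $u$, the definition gives
\begin{equation}\label{eq:rr}
\Pr[R\cap S\ne\emptyset]=\frac{\sigma(S)}{n},\qquad
\Pr[u\in R,\ R\cap S=\emptyset]=\frac{\sigma(u\mid S)}{n}.
\end{equation}

\head{Dynamics of network} The network starts without edges. An update inserts an edge $(u,v)$, deletes it, or changes its probability or weight. We say that the update {\em touches} the head $v$. The algorithm knows $n$ and an upper bound $m$ on the number of edges present at any time. Users who have not joined or have left are represented by isolated nodes.\footnote{A departure deletes the incident edges, and each deletion is charged to the insertion of that edge. Absent seeds can be replaced by present users at a cost of a factor $2$. If at most $k$ users are present, take them all. Otherwise the new set has influence at least $\max\{k,\sigma(S)-k\}$.} We write $G_t$, $\sigma_t$ and $\OPT_t$ for the network, its influence function and its optimum after $t$ updates.

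\head{Dynamic influence maximization} An algorithm maintains a seed set $S_t$, which it can list in $O(k+\log n)$ time. The adversary is {\em oblivious}: the updates do not depend on the algorithm's random choices. The expected amortized time is $T$ if, for every $t$, the first $t$ updates take expected time at most $tT$. Arithmetic on probabilities and drawing a uniform number in $[0,1]$ have unit cost.

\section{Dynamic influence maximization with a quadratic saving}
\label{sec:upper}

Our main result is the following trade-off.

\begin{theorem}\label{thm:upper}
Let $\alpha\ge1$ and $\delta\in(0,1/2)$. Under both the IC and the LT model, there is a randomized fully dynamic algorithm with expected amortized time
\[
O\Big(\Big(1+\min\Big\{\frac{m+n}{k\alpha^2},\ \frac{n^2}{k^2\alpha^3}\Big\}\Big)\log^2 n\,\log\frac n\delta\Big)
\]
such that, against an oblivious adversary, for every step $t$ and every $\eta\in(0,1)$,
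\[
\Pr\Big[\sigma_t(S_t)\ge\frac{\eta}{4000\,\alpha}\OPT_t\Big]\ \ge\ 1-\eta^{k/2}-\delta .
\]
\end{theorem}

With $\eta=2^{-16}$ and $\delta=1/200$, the success probability exceeds $0.99$ for every $k$. If $k\ge\log n$, then a small constant $\eta$, an inverse polynomial $\delta$ and a union bound give the guarantee at all steps of a sequence of polynomial length. We have not optimized the constants.

\head{Technique overview} Take $k=1$, ignore logarithms, and suppose that $\OPT$ is close to a known value $L$. About $n/L$ RR sets suffice to identify a good seed. We would like to spend only $(m+n)/\alpha$ steps on them and then use them for $\alpha$ updates. Two things can go wrong: the searches may not finish within this budget, and an update may touch a node they have explored. Repairing the sample after each such update could cost the whole budget again, which would lead back to the static trade-off.

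Instead we ask what such an update reveals. Call a node weak if its influence is far below $L/\alpha$. At most $\alpha$ nodes are touched, and they are fixed before the sample is drawn. The weak ones among them have total influence far below $L$, so by \eqref{eq:rr} they are unlikely to appear in any of the $n/L$ RR sets. A touched node that does appear is thus likely to be an acceptable seed. We need this in the current network, where a deletion may have disconnected the node from its root. For that reason we take the {\em first} touched node in the order of the search. Its path to the root uses only edges into untouched nodes, so the path is still there. If a later update cuts that path, the seed moves to the point of the cut, and the same argument applies to it.

Long searches are handled in the same way. At each node the search stops with a small probability, and these probabilities sum to $O(\alpha)$. Random stops then behave like $O(\alpha)$ further touched nodes. Either few searches are interrupted and the greedy algorithm still works on the sample, or many are interrupted and their last nodes serve as seeds. For general $k$ we apply the argument to marginal gains, which prevents the $k$ seeds from all influencing the same users.

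\subsection{Maintaining truncated searches}
\label{sec:algo}

For a sufficiently large absolute constant $c$, set
\[
f=\lceil\alpha k\rceil,\qquad \theta=\lceil ck\ln(n/\delta)\rceil,\qquad
\pi(v)=\min\Big\{1,\ \frac fn+\frac{f\,d(v)}{m}\Big\},
\]
where $d(v)$ is the in-degree of $v$ at the time of the search. Note that $\sum_v\pi(v)\le2f$ and $f\le 2\alpha k$. The algorithm runs independent {\em threads} $j=0,1,\dots,\lceil\log_2n\rceil$. Thread $j$ works with the guess $L_j=n/2^j$ for the optimum and with $N_j=16\theta n/L_j$ searches.

A search produces an ordered list of nodes, which is either {\em intact} or {\em broken}. The last node of a broken list is its {\em endpoint}. A thread is {\em saturated} if at least $\theta$ of its lists are broken. Every thread calls \textsc{Update} on each update, and \textsc{Rebuild} after every $f$-th update. Before the first rebuild, the seed set is $\{1,\dots,k\}$. Afterwards it is given by \textsc{Report}.

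\begin{algorithm}[ht]
\caption{\textsc{Search}}
\begin{algorithmic}[1]
\State Start a list with a uniformly random root.
\For{each node $v$ of the list, in order}
\State Reveal the live edges $(u,v)$ one at a time, and append $u$ if it is not yet listed.
\EndFor
\State \Return the list, marked intact.
\Statex {\em Stopping rule.} Whenever a node $u$ enters the list, the root included, toss a coin with heads probability $\pi(u)$. On heads, return the list at once, marked broken.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\textsc{Rebuild}, for thread $j$}
\begin{algorithmic}[1]
\State Discard all lists. Call \textsc{Search} $N_j$ times, halting early once $\theta$ lists are broken.
\If{the thread is not saturated}
\State Run greedy maximum coverage on the intact lists to get a set $C_j$ of at most $k$ nodes.
\State Call the thread {\em certified} until the next rebuild if $C_j$ meets at least $3\theta$ of these lists.
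\EndIf
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\textsc{Update}, for an update that touches $v$}
\begin{algorithmic}[1]
\For{each stored list that contains $v$}
\State Remove the entries after $v$, and mark the list broken.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\textsc{Report}}
\begin{algorithmic}[1]
\State Select the smallest $j$ whose thread is saturated or certified. If none is, return $\{1,\dots,k\}$.
\State If thread $j$ is saturated, return the endpoints of its first $k$ broken lists, in the order in which the lists were generated. Otherwise return $C_j$.
\end{algorithmic}
\end{algorithm}

The stopping rule keeps the searches short, and an update never extends a list. This gives the running time. The proofs for this section are in Appendix~\ref{app:upper}.

\begin{lemma}\label{lem:time}
The algorithm can be implemented in the expected amortized time stated in Theorem~\ref{thm:upper}.
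\end{lemma}

\subsection{Approximation guarantee}
\label{sec:approx}

Fix a step $t\ge f$. Let $G'$ be the network at the last rebuild and $U$ the set of nodes touched since then, so $|U|\le f$. Because the adversary is oblivious, $G'$, $G_t$, $U$ and $\pi$ are not random.

\head{Relating old searches to the current network} For the analysis, draw all the randomness of a search in advance: the root, the live edges of $G'$, and one coin for each node. Call a node {\em stopping} if it lies in $U$ or its coin shows heads. The list at step $t$ is the full search order in $G'$, cut after the first stopping node. It is broken exactly when there is such a node. We may suppose that all $N_j$ lists of thread $j$ are generated. Indeed, if \textsc{Rebuild} halts early, the thread is saturated and its first $k$ broken lists are among those it has generated. The lists at step $t$ are then independent and identically distributed. Let $\beta$ be the probability that one of them is broken.

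With each search we associate an RR set $R$ of $G_t$. It has the same root and the same live edges into nodes outside $U$. The live edges into nodes of $U$ are drawn afresh according to $G_t$. These sets are independent RR sets of $G_t$, and they are independent of the coins.

\begin{lemma}\label{lem:couple}
Every node of the list at step $t$ belongs to $R$. If the list is intact, it consists of exactly the nodes of $R$.
\end{lemma}

\head{Endpoints are influential} The next lemma is the central step. It says that a list rarely breaks at a node of small marginal gain.

\begin{lemma}\label{lem:endpoint}
For every fixed $S\subseteq V$ and $s>0$,
\[
\Pr\big[\text{the list is broken and its endpoint $u$ has }\sigma_t(u\mid S)<s\big]\le\frac{\sigma_t(S)+3fs}{n}.
\]
\end{lemma}

Applying it to one endpoint after another, we obtain a bound for $k$ of them.

\begin{lemma}\label{lem:many}
Let $0<L\le32\beta n$ and $\eta\in(0,1)$. Let $W$ be the set of endpoints of $k$ independent lists, each conditioned on being broken. Then
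\[
\Pr\Big[\sigma_t(W)<\frac{\eta L}{1664\,\alpha}\Big]\le\eta^{k/2}.
\]
\end{lemma}

\head{Selecting a thread} It remains to check that the selected thread has a large guess and that its answer can be trusted.

\begin{lemma}\label{lem:threads}
With probability at least $1-\delta$, the following hold at step $t$ for every thread $j$.
\begin{enumerate}
\item[(a)] If $L_j\le\OPT_t$, the thread is saturated or certified.
\item[(b)] If the thread is certified and not saturated, then $\sigma_t(C_j)>L_j/16$.
\item[(c)] If the thread is saturated, then $L_j\le32\beta n$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The running time is Lemma~\ref{lem:time}. If $t<f$, there are fewer than $f$ edges, so $\OPT_t\le k+f\le3\alpha k$ and any $k$ nodes suffice. Let $t\ge f$.

For each $j$ with $L_j\le32\beta n$, let $A_j$ be the event that thread $j$ is selected and saturated. This event is determined by the other threads and by which lists of thread $j$ are broken. Given this information, the first $k$ broken lists of thread $j$ are independent, and each is distributed as a list conditioned on being broken. Lemma~\ref{lem:many} gives
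\[
\Pr\Big[A_j\text{ and }\sigma_t(S_t)<\frac{\eta L_j}{1664\,\alpha}\Big]\le\eta^{k/2}\Pr[A_j].
\]
The events $A_j$ are disjoint. Hence with probability at least $1-\eta^{k/2}-\delta$, none of these failures occurs and the conclusions of Lemma~\ref{lem:threads} hold.

Assume this. Some guess lies in $(\OPT_t/2,\OPT_t]$, so by (a) a thread $j$ is selected and $L_j>\OPT_t/2$. If it is not saturated, (b) gives $\sigma_t(S_t)>\OPT_t/32$. If it is saturated, (c) shows that it is one of the threads considered above, so $\sigma_t(S_t)\ge\eta\OPT_t/(3328\alpha)$.
\end{proof}

\section{Optimality of the trade-off}
\label{sec:lower}

We now show that the exponents in Theorem~\ref{thm:upper} are conditionally optimal for the IC model and small budgets. Call an algorithm {\em $(1/\alpha)$-approximate} if, for every fixed update sequence and every fixed step, its seed set is $(1/\alpha)$-approximate with probability at least $2/3$. We use two hypotheses from fine-grained complexity, both for randomized algorithms. As usual, ``combinatorial'' is an informal term for algorithms that avoid fast matrix multiplication. Our algorithm and our reductions are combinatorial.

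\begin{conjecture}[$\ell$-Cycle Hypothesis \cite{ancona,pvw}]
For every $\eps>0$ there is a constant $\ell$ such that no algorithm detects a cycle of length $\ell$ in a directed graph with $M$ edges in time $O(M^{2-\eps})$.
\end{conjecture}

\begin{conjecture}[Combinatorial $4$-Clique Hypothesis, see \cite{jinxu}]
For every $\eps>0$, no combinatorial algorithm detects a $4$-clique in a graph with $N$ nodes in time $O(N^{4-\eps})$.
\end{conjecture}

\begin{theorem}\label{thm:sparse}
Assume the $\ell$-Cycle Hypothesis. Fix $a\in[0,1/2)$ and $\eps>0$, and let $\alpha=n^a$, $m=n$ and $1\le k\le n^{o(1)}$. Under the IC model, no $(1/\alpha)$-approximate fully dynamic algorithm has expected amortized time $O(n^{1-\eps}/\alpha^2)$.
\end{theorem}

\begin{theorem}\label{thm:dense}
Assume the Combinatorial $4$-Clique Hypothesis. Fix $\mu\in[1,2]$, $0\le a<\min\{\mu/2,2/3\}$ and $\eps>0$, and let $\alpha=n^a$, $m=\lceil n^\mu\rceil$ and $1\le k\le n^{o(1)}$. Under the IC model, no combinatorial $(1/\alpha)$-approximate fully dynamic algorithm has expected amortized time $O(n^{-\eps}\min\{m/\alpha^2,n^2/\alpha^3\})$.
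\end{theorem}

Both theorems hold for acyclic networks in which every edge has probability $1$. Their proofs pass through the following problem.

\begin{definition}[Pair reachability]
An instance with parameters $(h,e,P)$, where $2\le h\le e$, consists of directed graphs $H_1,\dots,H_P$ on the same $h$ nodes and collections $Q_1,\dots,Q_P$ of ordered node pairs. The graphs arise in order from the empty graph by at most $e$ edge insertions and deletions in total, and there are at most $e$ pairs in total. A pair $(x,y)\in Q_i$ is {\em positive} if $x$ reaches $y$ in $H_i$. The task is to decide whether a positive pair exists.
\end{definition}

\begin{lemma}\label{lem:reduce}
Let $r=\lceil\log_2e\rceil$, $K=4rk$ and $D=\lfloor4\alpha k\rfloor+1$, and let $n\ge4KDh$ and $m\ge4KDe$. Suppose that there is a $(1/\alpha)$-approximate algorithm for the IC model with these $n,m,k$ and expected amortized time $T\ge1$. Then pair reachability can be solved with probability at least $2/3$, and without false positives, in expected time $O(r^2KDe\,(T+\log n)+PKe)$.
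\end{lemma}

\begin{proof}[Proof Sketch]
Attaching many followers to $y$ creates no gap, because $y$ can itself be a seed. We instead join $D$ copies of the graph in a chain, leading from $y$ in one copy to $x$ in the next. For a positive pair, influence runs through the whole chain. For a negative pair, no seed affects more than two copies. Each copy holds about a $1/\alpha$ fraction of the network, and changing the pair takes about $\alpha$ updates. These are the two factors of $\alpha$ in the bound.

The algorithm returns seeds without their influence, and computing that influence would be as slow as testing the pair directly. So we load $K$ pairs into $K$ separate chains and keep only the pairs whose chains receive a seed. This discards a constant fraction of the pairs and preserves a positive one. After logarithmically many rounds, the remaining pairs are tested directly.
\end{proof}

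Theorem~\ref{thm:sparse} follows by encoding cycle detection with $P=1$ and $h=e$. Theorem~\ref{thm:dense} follows by encoding $4$-clique detection with $P=\Theta(h)$ and $e=\Theta(h^2)$. Complete proofs are in Appendix~\ref{app:lower}.

\section{Discussion}

Against an oblivious adversary, a loss of $\alpha$ in influence saves a factor of $\alpha^2$ in update time, down to polylogarithmic time. For the IC model with $k=n^{o(1)}$, our trade-off is conditionally optimal on sparse networks, and among combinatorial algorithms at every density. We leave three questions open.
(1) Is the dependence on $k$ optimal when $k$ is a power of $n$?
(2) Can the same time be achieved with high probability for $k=1$, or against an adaptive adversary? Repetition does not settle the former, since we have no equally fast way to compare candidate seeds.
(3) Does the bound $n^{1-o(1)}/\alpha^2$ also follow from SETH?

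\appendix

\section{Probabilistic tools}

\begin{lemma}[Chernoff bound]\label{lem:chernoff}
Let $X$ be a sum of independent $\{0,1\}$-valued random variables, and let $\lambda>0$. If $\mathbb E[X]\le\lambda$, then $\Pr[X\ge2\lambda]\le\exp(-\lambda/3)$. If $\mathbb E[X]\ge\lambda$, then $\Pr[X\le\lambda/2]\le\exp(-\lambda/8)$.
\end{lemma}

\section{Missing proofs from Section~\ref{sec:upper}}
\label{app:upper}

We begin with the running time.

\begin{proof}[Proof of Lemma~\ref{lem:time}]
{\bf Revealing live edges.} Keep the edges into each node in a balanced search tree, ordered by their tails. Under IC, each subtree stores the product of $1-p_{u,v}$ over its edges. To find the next live edge, draw a uniform $\xi\in[0,1]$ and locate the first later edge at which the running product, started after the current position, falls below $\xi$. If there is none, no further edge is live. Under LT, each subtree stores its total weight, and one draw finds the live edge if there is one. In both cases an update or a revealed edge costs $O(\log n)$. A search thus takes $O(\log n)$ time per listed node and per revealed live edge.

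{\bf One rebuild of one thread.} At most $\theta$ coins show heads. Conditioned on the past, a toss at $u$ shows heads with probability $\pi(u)$. Hence the sum of $\pi(u)$ over all tosses has expectation at most $\theta$. A toss that shows tails has $\pi(u)<1$, and so $\pi(u)=f/n+f\,d(u)/m$. Therefore
\[
\mathbb E[\text{number of tails}]\le\frac{\theta n}{f},\qquad
\mathbb E\Big[\sum_{\text{tails}}d(u)\Big]\le\frac{\theta m}{f}.
\]
Live edges are revealed only into nodes whose coin showed tails. So the expected number of listed nodes and revealed edges is at most $\theta+\theta(n+m)/f$.

For the second bound we may assume $f<n$, since otherwise there are no tails. A search with $q$ tails lists at most $q+1$ nodes. Both ends of each revealed edge are listed, so it reveals at most $q^2$ edges. Give each tail a charge of one plus the number of later tails in the same search. The charges of a search sum to $q(q+1)/2$. Every toss shows heads with probability at least $f/n$, so the expected charge of a tail, given the history up to it, is at most $n/f$. The expected sum of $q+q^2$ over all searches is therefore at most $2\theta(n/f)^2$.

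The greedy algorithm takes $O(\log n)$ time per list entry with a priority queue. In total, a rebuild of one thread takes expected time
\begin{equation}\label{eq:rebuild}
O\Big(\theta\Big(1+\min\Big\{\frac{m+n}{f},\frac{n^2}{f^2}\Big\}\Big)\log n\Big).
\end{equation}

{\bf Updates.} Store each list as an array with a current length. A dictionary maps every listed node to its positions in the lists. When $v$ is touched, go through its positions, cut the lists that still contain it, and delete $v$ from the dictionary. Each position is processed at most once, so this work is covered by \eqref{eq:rebuild}, apart from one lookup per update. The indices of the broken lists are kept in a search tree, which lets \textsc{Report} run in $O(k+\log n)$ time.

Charge each rebuild to the $f\ge\alpha k$ updates before it. Since $\theta/f=O(\log(n/\delta)/\alpha)$ and there are $O(\log n)$ threads, the stated bound follows.
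\end{proof}

Next we prove the lemmas of Section~\ref{sec:approx}.

\begin{proof}[Proof of Lemma~\ref{lem:couple}]
The root belongs to $R$. Any other listed node $u$ was appended through a live edge $(u,v)$ of $G'$, with $v$ earlier in the list. Only the last node of a list can be stopping, so $v\notin U$. The edge is therefore also live in the sample that defines $R$, and $u\in R$ by induction along the list. If the list is intact, none of its nodes lies in $U$, and the tail of every live edge into one of them is listed. The list then contains all of $R$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:endpoint}]
Let $B=\{u:\sigma_t(u\mid S)<s\}$, which is a fixed set. Suppose that the list is broken with its endpoint in $B$. By Lemma~\ref{lem:couple}, $R$ contains a stopping node of $B$. Whether a node is stopping is independent of $R$. Splitting according to whether $R$ meets $S$, and using \eqref{eq:rr}, we bound the probability by
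\begin{align*}
&\Pr[R\cap S\ne\emptyset]+\sum_{u\in B}\Pr[u\text{ is stopping}]\cdot\Pr[u\in R,\ R\cap S=\emptyset]\\
&\qquad\le\frac{\sigma_t(S)}{n}+\Big(|U|+\sum_{u}\pi(u)\Big)\frac sn
\ \le\ \frac{\sigma_t(S)+3fs}{n}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:many}]
Set $s=\eta L/(832\alpha k)$, so that the threshold in the lemma is $ks/2$. Let $u_1,\dots,u_k$ be the endpoints and $W_i=\{u_1,\dots,u_i\}$. Call step $i$ {\em wasted} if $\sigma_t(W_{i-1})<ks/2$ and $\sigma_t(u_i\mid W_{i-1})<s$. Condition on the first $i-1$ lists and apply Lemma~\ref{lem:endpoint} with $S=W_{i-1}$. Step $i$ is wasted with conditional probability at most
\[
\frac{ks/2+3fs}{\beta n}\le\frac{32\,(ks/2+6\alpha ks)}{L}\le\frac{208\,\alpha ks}{L}=\frac\eta4 .
\]
If $\sigma_t(W_k)<ks/2$, then by monotonicity every prefix has influence below $ks/2$, and fewer than $k/2$ steps gain $s$ or more. So more than $k/2$ steps are wasted. A union bound over the sets of more than $k/2$ steps bounds the probability of this by $2^k(\eta/4)^{k/2}=\eta^{k/2}$.
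\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:threads}]
Fix a thread $j$ and an optimal set $O$ for $G_t$. Let $X(S)$ be the number of the thread's $N_j$ associated RR sets that meet $S$. By \eqref{eq:rr}, its mean is $16\theta\sigma_t(S)/L_j$. The number of broken lists has mean $16\theta\beta n/L_j$. Lemma~\ref{lem:chernoff} gives three statements.
\begin{enumerate}
\item[(i)] If $L_j\le\OPT_t$, then $X(O)>8\theta$, except with probability $\exp(-2\theta)$.
\item[(ii)] Every $S$ with $|S|\le k$ and $\sigma_t(S)\le L_j/16$ has $X(S)<2\theta$, except with probability $(n+1)^k\exp(-\theta/3)$.
\item[(iii)] If $L_j>32\beta n$, then fewer than $\theta$ lists are broken, except with probability $\exp(-\theta/6)$.
\end{enumerate}
For large enough $c$, all three hold for all threads with probability at least $1-\delta$. Statement (iii) is (c).

For (a), suppose that $L_j\le\OPT_t$ and that the thread is not saturated at step $t$. By (i) and Lemma~\ref{lem:couple}, $O$ meets more than $7\theta$ lists that are intact at step $t$. These lists have not changed since the rebuild, and the thread was not saturated then. Greedy maximum coverage achieves at least half of the optimum \cite{nwf}, so $C_j$ met at least $3\theta$ intact lists. The thread is certified.

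For (b), the set $C_j$ met at least $3\theta$ intact lists at the rebuild, and fewer than $\theta$ of them have been broken since. Lemma~\ref{lem:couple} gives $X(C_j)>2\theta$, and (ii) gives $\sigma_t(C_j)>L_j/16$.
\end{proof}

\section{Missing proofs from Section~\ref{sec:lower}}
\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
{\bf The network.} All edges have probability $1$. There are $K$ disjoint {\em chains}, and all remaining nodes are isolated. A chain has $D$ copies of the current graph $H_i$ and junction nodes $z_0,\dots,z_D$. Each of $z_1,\dots,z_D$ has edges to $h$ private leaves. To {\em load} a pair $(x,y)$ into a chain, insert, for each $q\in[D]$, an edge from $z_{q-1}$ to the $q$-th copy of $x$ and an edge from the $q$-th copy of $y$ to $z_q$. To unload it, delete these edges. A chain has $2Dh+D+1\le4Dh$ nodes and at most $D(e+h+2)\le4De$ edges, so the network respects the bounds $n$ and $m$. It is acyclic if $H_i$ is.

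{\bf The gap.} If a chain holds a positive pair, $z_0$ reaches all its junctions and leaves, so $\OPT\ge Dh>4\alpha kh$. If a chain holds a negative pair or no pair, then no junction reaches the next one. A node of such a chain reaches at most two copies of $H_i$, one junction and that junction's leaves, hence at most $3h+1\le4h$ nodes. Any $k$ seeds that avoid the positive chains have influence at most $4kh$. So whenever a positive pair is loaded, every $(1/\alpha)$-approximate set has a seed in a chain that holds a positive pair.

{\bf One round.} Split every collection $Q_i$ with more than $K$ pairs into $\lceil|Q_i|/K\rceil$ groups of at most $K$ pairs. Form the following update sequence. First insert the edges to the leaves. Then, for $i=1,\dots,P$, change all copies to $H_i$, deleting edges before inserting new ones. For each group of $Q_i$, load its pairs into distinct chains, read the seed set, and unload them. The sequence has $O(KDe)$ updates and at most $e$ readings.

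Run $r$ fresh independent copies of the algorithm on this sequence. In each group, keep only the pairs whose chain received a seed from at least one copy. At most $rk=K/4$ pairs of a group are kept. A collection with more than $K$ pairs therefore shrinks to at most $(K/4)\lceil|Q_i|/K\rceil\le|Q_i|/2$ pairs. Smaller collections are left as they are.

The sequence is determined before these copies draw any randomness, so it is oblivious to them. Suppose that a positive pair exists before the round. If one lies in a collection that is left alone, it survives. Otherwise fix a group that contains one. With probability at least $1-3^{-r}$, some copy is correct when this group is loaded, and then a positive pair of the group is kept.

{\bf Conclusion.} After $r$ rounds every collection has at most $K$ pairs. Test each of them by breadth-first search, in total time $O(PKe)$, and answer YES if one is positive. A YES answer is always correct. If a positive pair existed at the start, one survives with probability at least $1-r3^{-r}\ge2/3$. Each of the $r^2$ runs takes expected time $O(KDe\,(T+\log n))$.
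\end{proof}

In both proofs below, $n$ is polynomial in $e$, so $K=n^{o(1)}$ and $r^2KD=n^{a+o(1)}$. Since the error is one-sided, Markov's inequality and a constant number of repetitions turn the expected running times into worst-case ones.

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Suppose that an algorithm has $T=O(n^{1-2a-\eps})$. We may assume $\eps<1-2a$. Fix any $\ell\ge3$, and take a directed graph with $M$ edges and no isolated nodes.

We use color-coding \cite{ayz}. Give each node a uniformly random color in $\mathbb Z/\ell\mathbb Z$, and keep only the edges along which the color increases by one. Split each node $v$ of color $0$ into a node $x_v$ with its outgoing edges and a node $y_v$ with its incoming edges. Let $H_1$ be the resulting acyclic graph, and let $Q_1$ consist of the pairs $(x_v,y_v)$. A positive pair gives a cycle of length $\ell$, and a fixed cycle of length $\ell$ gives a positive pair with probability at least $\ell^{-\ell}$. After padding with isolated nodes, this is an instance with $h=e=4M$ and $P=1$.

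Let $n=\lceil e^{1/(1-a-\eps/4)}\rceil$, so that $n\ge e=\Theta(n^{1-a-\eps/4})$. Then $4KDe=n^{1-\eps/4+o(1)}\le n$ for large $M$, and Lemma~\ref{lem:reduce} applies. Its running time is at most
\[
n^{a+o(1)}\cdot e\cdot n^{1-2a-\eps}=e^2\,n^{-3\eps/4+o(1)}=O(M^{2-\eps/2}).
\]
Repeating with $O(\ell^\ell)$ colorings detects a cycle of length $\ell$ in time $O(M^{2-\eps/2})$. The exponent does not depend on $\ell$, which contradicts the hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Let $\tau=\min\{\mu-2a,\,2-3a\}\in(0,2]$. Suppose that a combinatorial algorithm has $T=O(n^{\tau-\eps})$. We may assume $\eps<\tau$.

Take a simple undirected graph on $[N]$, and create six nodes $v^1,\dots,v^6$ for each of its nodes $v$. For every ordered pair $(u,v)$ of adjacent nodes, all the graphs $H_i$ contain the edges $(u^1,v^2)$, $(u^3,v^4)$ and $(u^5,v^6)$. For $i\in[N]$, the graph $H_i$ also contains $(v^2,v^3)$ and $(v^4,v^5)$ for each neighbor $v$ of $i$. The collection $Q_i$ consists of the pairs $(v^1,v^6)$ for the neighbors $v$ of $i$. Such a pair is positive exactly when $v$ lies in a triangle inside the neighborhood of $i$. So a positive pair exists if and only if there is a $4$-clique. The graphs $H_i$ are acyclic, and the instance has parameters $h=6N$, $e=7N^2$ and $P=N$.

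Let $n=\lceil N^{2/(\tau+a-\eps/4)}\rceil$, so that $N^2=\Theta(n^{\tau+a-\eps/4})$. Since $\tau+2a\le\mu$, we have $4KDe\le n^{\mu-\eps/4+o(1)}$. Since $\tau+a\le2-2a$, we have $N\le n^{1-a-\eps/8}$ and hence $4KDh\le n^{1-\eps/8+o(1)}$. For large $N$, Lemma~\ref{lem:reduce} therefore applies. Its running time is at most
\[
n^{a+o(1)}\cdot N^2\cdot n^{\tau-\eps}+N^{3+o(1)}=N^4\,n^{-3\eps/4+o(1)}+N^{3+o(1)}=O(N^{4-\eps/4}),
\]
where we used $n\ge N$ and $\eps<2$. This contradicts the hypothesis.
\end{proof}

\end{document}
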